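\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\pr}[1]{\mathbb P\left[#1\right]}
\newcommand{\esp}[1]{\mathbb E\left[#1\right]}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{Exact coupling criteria for loss systems with several servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the loss system with $p$ servers forgets its initial state. Service times are integrable, and inter-arrival times are positive and integrable. For a GI/GI input, let $d$ be the greatest common divisor of the possible numbers of inter-arrival times needed to cover one service time. We prove, with no further assumption on the two laws, that a stationary workload exists as a function of the input if and only if $d\le p$. It is then unique, and every trajectory couples with it. If $d>p$ there are exactly $\binom dp$ bi-infinite regimes, and we determine all invariant laws. We also give an exact criterion for arbitrary stationary ergodic arrivals, when the service times are i.i.d., independent of the arrivals, and their support is an interval. The system then couples unless the shortest and the longest service times yield the same loss probability. In that remaining case, the number of regimes is read off from these two systems with constant service times.
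\end{abstract}

\noindent{\bf Keywords:} loss systems, stochastic recursions, coupling, synchronizing words, ergodic theory.\\
{\bf Subject class (MSC 2020):} Primary 60K25, Secondary 60G10.

\section{Introduction}

Consider $p$ servers with no waiting room. A customer who finds an idle server is served, and any other customer is lost. We ask whether two copies of this system, fed by the same customers but started differently, end up in the same state, and whether the input determines a stationary state.

For FCFS queues with an infinite waiting room, stationary states are built by monotonicity. That argument fails for loss systems, since an additional customer may block a longer one and so reduce the future workload. A stationary ergodic input may produce no stationary solution, or several \cite{BB,BFL}. Lisek \cite{Lis}, Flipo \cite{Fli} and Neveu \cite{Nev} therefore constructed solutions on an enlarged probability space; see also \cite{M15}. These constructions leave open, for a given input, whether the enlargement is needed.

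When the arrivals are Poisson or the service times are exponential, the limiting law is classical \cite{Sev,Tak}. For general laws, the known results are sufficient conditions obtained from renovating events \cite{Bor,BF}. Denote by $\sigma$ a service time and by $\tau$ an inter-arrival time. Borovkov's condition for a GI/GI input is $\pr{\sigma\le p\tau}>0$. Moyal \cite{M} met the loss system as the lower part of a congested system of parallel queues. He gave a sufficient condition for stationary ergodic inputs, and deduced existence and uniqueness for a class of GI/GI inputs with unbounded $\tau$; see \cite{M17} for impatient customers. None of these conditions applies when every service time outlasts $p$ arrivals.

\medskip

We give necessary and sufficient conditions. Let $\nu$ be the number of inter-arrival times needed to cover a service time. Borovkov's condition asks that the \emph{minimum} of the possible values of $\nu$ be at most $p$. Theorem \ref{thm:gcd} shows that, for a GI/GI input, the exact condition is that their \emph{greatest common divisor} $d$ be at most $p$. If $d>p$, the servers lock into $p$ of the $d$ residue classes of customers, and this is the only memory that the system keeps. The theorem also covers dependent inputs whose conditional laws are equivalent to those of a GI/GI input. For $p=1$, convergence in law when $d=1$ belongs to renewal theory, and pathwise coalescence for equally spaced arrivals is known; see Baccelli and Sodre \cite{BS}.

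Theorem \ref{thm:general} allows any stationary ergodic arrival process, with independent i.i.d.\ service times. Let $\beta(c)$ be the loss probability when all service times equal $c$. The system couples as soon as the support of $\sigma$ contains an open interval, however short, on which $\beta$ is not constant. When the support is an interval we obtain an exact criterion.

The proofs do not wait for the congestion to disappear. They construct finite stretches of input during which the competition between servers erases the initial state. Such stretches are called synchronizing words in automata theory; see \cite{MM} for their use in matching models.

\medskip

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:model} presents the model and the results. Three auxiliary recursions are studied in Section \ref{sec:aux}, and the theorems are derived in Section \ref{sec:proofs} from Propositions \ref{prop:free}, \ref{prop:unlocked} and \ref{prop:locked}.

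\section{Preliminary}
\label{sec:prelim}

\subsection{Main notation}

We write $\Z_m=\Z/m\Z$, and $|A|$ for the cardinality of $A$. Intervals of customers, such as $[u,v)$, are intervals of integers. The union of two multisets is denoted by $+$. For a vector $u$, we denote by $u^+$ its coordinate-wise positive part and by $\overline u$ its nondecreasing rearrangement. We set $\mathbf e_1=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$.

\subsection{The input}

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space with an invertible, measure-preserving and ergodic shift $\theta$. \emph{Throughout the paper, $\sigma\ge0$ and $\tau>0$ are integrable random variables.} Customer $n\in\Z$ requests the service time $\sigma_n=\sigma\circ\theta^n$ and arrives at time $T_n$, where $T_0=0$ and $T_{n+1}-T_n=\tau_n=\tau\circ\theta^n$. By Birkhoff's theorem, almost surely (a.s.),
\begin{equation}
\label{eq:lln}
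T_n/n\to\esp\tau\quad\text{and}\quad \sigma_n/n\to0\qquad\text{as }|n|\to\infty .
\end{equation}

The input is \emph{GI/GI} if $(\sigma_n)$ and $(\tau_n)$ are independent i.i.d.\ sequences. We call it \emph{free} if the conditional law of $(\sigma,\tau)$ given $(\sigma_k,\tau_k)_{k<0}$ is a.s.\ equivalent to the product of the laws of $\sigma$ and $\tau$. GI/GI inputs are free. So are stationary ergodic hidden Markov inputs whose emission laws are all equivalent to one product measure. By induction, the conditional law of any finite block of a free input, given its past, is equivalent to the corresponding GI/GI law.

\section{The loss system of $p$ servers}
\label{sec:model}

\subsection{The service profile}

Following \cite{M}, we call \emph{service profile} the ordered vector $U_n$ of the $p$ residual workloads found by customer $n$. It satisfies $U_{n+1}=H^p\circ\theta^n(U_n)$, where
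\[
H^p(u)=\overline{\left[u+\sigma 1_{\{u(1)=0\}}\mathbf e_1-\tau\mathbf 1\right]^+}.
\]
A stationary profile is a finite random vector $U$ that solves
\begin{equation}
\label{eq:stat}
U\circ\theta=H^p(U)\quad\text{a.s.}
\end{equation}
We say that the system \emph{couples} if, a.s., any two trajectories started at time $0$ are equal from some index on.

\subsection{Regimes and period}

Define
\[
\nu=\min\{k\ge1:\ T_k\ge\sigma\},\qquad \nu_n=\nu\circ\theta^n .
\]
A server that accepts customer $n$ is next available for customer $n+\nu_n$. The \emph{period} of the input is
\[
d=\gcd D,\qquad\text{where } D=\{k:\ \pr{\nu=k}>0\}.
\]

A \emph{regime} is a set $\cA\subset\Z$ of accepted customers that obeys the rule of the system at all times:
\[
n\in\cA\iff \bigl|\{k\in\cA:\ k<n<k+\nu_k\}\bigr|<p,\qquad n\in\Z .
\]
The set on the right never has more than $p$ elements, since the last of any $p+1$ of them would have been lost. The profile of the regime at time $n$ consists of the corresponding numbers $T_k+\sigma_k-T_n$, completed by zeros.

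Lemma \ref{lem:regimes} below shows that the number of regimes is a.s.\ a finite constant $\kappa_p\ge1$, and that every trajectory eventually joins a regime. The system couples if and only if $\kappa_p=1$. In that case \eqref{eq:stat} has a unique solution, which is reached by strong backward coupling from every deterministic profile.

\subsection{Non-monotonicity in the number of servers}
\label{sec:example}

For a general stationary ergodic input, one more server can destroy the stationary solution. Let $\Omega$ consist of two points exchanged by $\theta$, let $\tau=1$, and let the service times alternate between $2$ and $3$. Then $d=1$. Consider the sample in which even customers request $2$.

With one server, all services end at even times, and the only regime is $2\Z$. With two servers, every even customer is accepted, and an odd customer $n$ is accepted exactly when $n-2$ is lost. There are two regimes, which are exchanged by a translation by $2$. As $\theta^2$ is the identity, \eqref{eq:stat} has no solution. With three servers nobody is lost, and the regime is again unique.

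\subsection{Main results}

For free inputs this cannot happen, and the period determines $\kappa_p$ for every $p$.

\begin{theorem}
\label{thm:gcd}
Assume that the input is free, for instance GI/GI.
\begin{itemize}
\item[(i)] If $d\le p$, then $\kappa_p=1$. The system couples, and \eqref{eq:stat} has a unique solution.
\item[(ii)] If $d>p$, then $\kappa_p=\binom dp$. For each $J\subset\Z_d$ with $|J|=p$, there is exactly one regime $\cA_J$ whose set of residues modulo $d$ is $J$. The solutions of \eqref{eq:stat} correspond one-to-one to the random $p$-subsets $\mathbf J$ of $\Z_d$ such that $\mathbf J\circ\theta=\mathbf J-1$. There is no solution if $\theta^d$ is ergodic, and there is never exactly one.
\end{itemize}
\end{theorem}

For a GI/GI input, $(U_n)$ is a Markov chain, and we obtain all its invariant laws.

\begin{corollary}
\label{cor:GI}
For a GI/GI input, the following are equivalent:
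\begin{itemize}
\item[(a)] $d\le p$;
\item[(b)] equation \eqref{eq:stat} has a solution that is a function of the input;
\item[(c)] the law of $U_n$ converges in total variation to the same limit from every initial profile;
\item[(d)] the law of $U_n$ converges weakly when the system starts empty.
\end{itemize}
If $d>p$, the extreme invariant laws correspond one-to-one to the $p$-subsets of $\Z_d$ up to rotation. Hence the invariant law is unique if and only if $p=1$ or $d\le p+1$. If $d\ge p$, the long-run fraction of lost customers is $1-p/\esp\nu$.
\end{corollary}

For example, let $\tau=1$. If $\sigma$ takes the values $100$ and $101$, the system couples for every $p$. If it takes the values $100$ and $110$, the system couples exactly when $p\ge10$. Borovkov's condition requires $p\ge100$ in both cases. Densities do not guarantee uniqueness: if $\tau$ is uniform on $[1,1.1]$ and $\sigma$ is uniform on $[3.5,3.9]$, then $d=4$, and with two servers there are two extreme invariant laws. Finally, an unbounded $\tau$ gives $d=1$, which yields the existence and uniqueness in Theorem 2 of \cite{M}.

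\bigskip

We turn to general arrivals. For $c\ge0$, let $\beta(c)$ be the long-run fraction of customers lost by the initially empty system when all service times are replaced by $c$. It is a.s.\ constant and nondecreasing in $c$, see Section \ref{sec:monotone}.

When $\sigma$ is bounded, let $c_-\le c_+$ be the extreme points of its support. The \emph{slow system} has constant service time $c_+$. The \emph{fast system} has constant service time $c_-$, with one convention: if $c_-$ is not an atom of $\sigma$, a server that finishes exactly at an arrival time is not available for that arrival. Denote their loss probabilities by $\beta_+$ and $\beta_-$, so that $\beta_-\le\beta_+$. Two regimes of the slow system are called \emph{equivalent} if they eventually accept the same customers once all customers from $0$ on are served as in the fast system. These objects depend on the law of $\sigma$ only through its two ends.

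\begin{theorem}
\label{thm:general}
Let the arrivals be stationary ergodic, and let the service times be i.i.d.\ and independent of the arrivals.
\begin{itemize}
\item[(i)] If the support of $\sigma$ contains an open interval on which $\beta$ is not constant, then $\kappa_p=1$.
\item[(ii)] If the support is an unbounded interval, or a bounded interval with $\beta_-<\beta_+$, then $\kappa_p=1$.
\item[(iii)] If $\sigma$ is bounded and $\beta_-=\beta_+$, then $\kappa_p$ is the number of equivalence classes of slow regimes.
\end{itemize}
In particular, when the support of $\sigma$ is an interval, the system fails to couple if and only if $\sigma$ is bounded, $\beta_-=\beta_+$, and the slow system has two inequivalent regimes.
\end{theorem}

The interval assumption in (ii) cannot be dropped, as is shown by $p=1$, $\tau=1$ and $\sigma\in\{2,4\}$. We do not classify the inputs that are not free and whose service law has a disconnected support, apart from those covered by (i) and (iii).

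These results also describe the lower part of the parallel queues of \cite{M}, in which a customer joins an idle server if there is one, and otherwise the $(p+1)$-th shortest workload. Let $W_n$ be the profile of that system. Whenever $\sigma_n\le W_n(p+1)$, its first $p$ coordinates are updated by $H^p\circ\theta^n$. By \eqref{eq:lln}, on the event $\{\liminf W_n(p+1)/n>0\}$ they therefore coincide eventually with one of the regimes counted above.

\section{Three auxiliary recursions}
\label{sec:aux}

\subsection{Servers as particles}

We represent a server with workload $w$ at time $n$ by a particle at the site $\min\{k\ge n: T_k\ge T_n+w\}$. A \emph{configuration} at time $n$ is thus a multiset of $p$ integers, none smaller than $n$. It evolves by the following rule.
\begin{quote}
If there is no particle at $n$, customer $n$ is lost and nothing moves. Otherwise the customer is accepted, one particle moves from $n$ to $n+\nu_n$, and any other particles at $n$ move to $n+1$.
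\end{quote}
Let $\Phi_{k,n}$ be the resulting map from configurations at time $k$ to configurations at time $n\ge k$. Put
\[
M_n=\max_{k<n}\,(k+\nu_k)\ge n .
\]
By \eqref{eq:lln}, $M_n$ is finite and tends to $-\infty$ as $n\to-\infty$. Let $\cC_n$ be the finite set of configurations contained in $[n,M_n]$. Clearly $\Phi_{k,n}(\cC_k)\subset\cC_n$.

The next lemma is the backward scheme on finite sets of \cite{Lis,Fli,M15}, in the form that we need.

\begin{lemma}
\label{lem:regimes}
The following hold a.s.
\begin{itemize}
\item[(i)] The number of regimes is a finite constant $\kappa_p\ge1$. Distinct regimes have distinct configurations at all times, and $\kappa_p\le|\Phi_{0,n}(\cC_0)|$ for all $n\ge0$.
\item[(ii)] Every trajectory eventually coincides with a regime.
\item[(iii)] The solutions of \eqref{eq:stat} are the profiles at time $0$ of the random regimes satisfying $\cA\circ\theta=\cA-1$.
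\item[(iv)] If $\kappa_p=1$, then for each profile $u$ and all large $k$, the system started from $u$ at time $-k$ has the profile of the regime at time $0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The configurations of a regime form a bi-infinite orbit with $X_n\in\cC_n$ for all $n$. Conversely, take such an orbit and an index $n$, and choose $k$ with $M_k\le n$. Every particle of $X_n$ beyond $n$ was put there by a customer accepted in $[k,n)$. So the accepted customers form a regime with configurations $(X_n)$.

The nonempty finite sets $\Phi_{k,n}(\cC_k)$ decrease as $k\to-\infty$, and hence stabilize at some $\cR_n$. We have $\Phi_{n,n+1}(\cR_n)=\cR_{n+1}$. The sequence $|\cR_n|$ is stationary, ergodic and nonincreasing, so it equals a constant $\kappa_p$. Therefore the maps $\cR_n\to\cR_{n+1}$ are bijections, and the orbits above correspond to the elements of $\cR_0$. This proves (i).

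(ii) The events $\{\Phi_{L,n}(\cC_L)=\cR_n\}$ increase with $n$. By stationarity they have the same probabilities as $\{\Phi_{L-n,0}(\cC_{L-n})=\cR_0\}$, and these tend to $1$. A configuration contained in $[0,L]$ at time $0$ belongs to $\cC_L$ at time $L$, hence to $\cR_n$ at some time $n$. From then on it accepts the same customers as a regime, and the profiles agree from time $M_n$ on.

(iii) Let $U$ be a solution. By recurrence, $U\circ\theta^k$ is bounded along a sequence $k\to-\infty$. So, for any $n$, the work present at some earlier time is finished by $T_n$. As in (i), the accepted customers form a regime whose profiles are the $U\circ\theta^n$. The converse is immediate.

(iv) Choose $j$ with $M_j\le0$, and then $i\le j$ with $\Phi_{i,j}(\cC_i)=\cR_j$. For large $k$ the initial work is finished by $T_i$, so the configuration at time $j$ is that of the regime. All work present at time $j$ is finished by time $0$.
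\end{proof}

\subsection{Parking on a cycle}

Fix an integer $m>p$. For $B\subsetneq\Z_m$ and an integer $x$, let $B\oplus x=B\cup\{y\}$, where $y$ is the first of $x,x+1,\dots$ that is not in $B$ modulo $m$. This is the parking rule of Konheim and Weiss \cite{KW}. For $i\in\Z_m$ and $r\ge1$, define on the subsets of $\Z_m$ the map
\[
e_{i,r}(A)=\begin{cases}(A\setminus\{i\})\oplus(i+r)&\text{if }i\in A,\\ A&\text{otherwise.}\end{cases}
\]
Let $[A]_n$ be the configuration formed by the representatives of $A$ in $[n,n+m)$. If $\nu_n=m$, then $[A]_n$ is followed by $[A]_{n+1}$.

\begin{lemma}
\label{lem:relax}
\begin{itemize}
\item[(i)] Let $|B|<m$ and $n'\ge x+m$. If the configuration at time $n$ is $[B]_n+\{x\}$ and $\nu_k=m$ on $[n,n')$, then the configuration at time $n'$ is $[B\oplus x]_{n'}$.
\item[(ii)] If $n\ge L+2pm$ and $\nu_k=m$ on $[0,n)$, then $\Phi_{0,n}$ maps every configuration contained in $[0,L]$ to one of the form $[A]_n$.
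\item[(iii)] Let $n\equiv i$ modulo $m$ and $n'\ge n+r+m$. If $\nu_n=r$ and $\nu_k=m$ for $n<k<n'$, then $\Phi_{n,n'}([A]_n)=[e_{i,r}(A)]_{n'}$.
\end{itemize}
\end{lemma}

\begin{proof}
Tag one particle, and let it accept a customer only when it is alone at its site. This does not change the multiset, and the other particles evolve as if the tagged one were absent.

In (i), tag the particle at $x$. From time $x$ on, it advances by one as long as its residue lies in $B$, and afterwards it keeps its residue. For (ii), use induction on the number of particles. At time $n_1=L+2(p-1)m$ the untagged particles form some $[B]_{n_1}$ and the tagged one is at most at $n_1+m$, so (i) applies. In (iii) there is nothing to prove if $i\notin A$. Otherwise the configuration at time $n+1$ is $[A\setminus\{i\}]_{n+1}+\{n+r\}$, and (i) applies again.
\end{proof}

The threshold $d\le p$ comes from the following lemma.

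\begin{lemma}
\label{lem:sync}
Let $R$ be a set of positive integers with $\gcd(R\cup\{m\})=d$. Some composition of maps $e_{i,r}$, with $i\in\Z_m$ and $r\in R$, sends every $p$-subset of $\Z_m$ to $\{0,\dots,p-1\}$ if $d\le p$, and to a subset of $\{0,\dots,d-1\}$ if $d>p$.
\end{lemma}

\begin{proof}
The maps $e=e_{i,r}$ preserve inclusion. Indeed, let $A'\subset A$. If $i\notin A'$, then $e(A')=A'\subset A\setminus\{i\}\subset e(A)$. If $i\in A'$, then the site added to $A'\setminus\{i\}$ either belongs to $A\setminus\{i\}$ or is the site added to it.

Let $K_j=\{0,\dots,j-1\}$, and let $\cE_j$ be the set of compositions of maps $e_{i,r}$ with $i\notin K_j$ and $r\in R$. A map in $\cE_j$ never empties a site of $K_j$. We use the following move.
\begin{quote}
Let $j\ge d$, $B\subset K_j$ and $x\notin K_j$. There are $w\in\cE_j$ and $y\in K_j$, with $y\equiv x$ modulo $d$, such that $w(B\cup\{x\})=B\oplus y$.
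\end{quote}
To see this, note that the sums of elements of $R$ fill the finite group $d\Z_m$, and that $K_j$ meets each of its cosets. So there is a path from $x$ to $K_j$ with steps in $R$. Stop it at its first point $y$ in $K_j$, and apply the maps corresponding to its steps.

\emph{Filling $K_d$.} Suppose that $|A\cap K_d|<\min(p,d)$. Apply the move with $j=d$, $B=A\cap K_d$ and some $x\in A\setminus K_d$. The site added to $B$ either lies in $K_d$ or is the site $d$. In the second case, apply the move again from $x=d$. Now $y=0$, and $B\oplus0\subset K_d$ because $B\ne K_d$. Since inclusion is preserved, we have found $w\in\cE_d$ with $|w(A)\cap K_d|>|A\cap K_d|$.

By repetition we reach $|w(A)\cap K_d|=\min(p,d)$, a property that all maps of $\cE_d$ preserve. Treating the current images of the finitely many sets $A$ one after the other, we obtain a single $w$ that achieves it for every $A$. This concludes the proof if $p\le d$.

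\emph{Growing the block.} Let $d<j\le p$, and suppose that all current images contain $K_{j-1}$. If one of them does not contain $K_j$, it contains some $x\notin K_j$. Apply the move with $B=K_{j-1}$. As $K_{j-1}\oplus y=K_j$ for every $y\in K_j$, that image now contains $K_j$, and no image has lost a site of $K_j$. After finitely many steps all images contain $K_j$. We conclude by induction on $j$.
\end{proof}

\subsection{Monotone release maps}
\label{sec:monotone}

A \emph{release map} is a nondecreasing $h:\Z\to\Z$ with $h(k)>k$. In the $h$-system, a server that accepts customer $k$ is next available for customer $h(k)$. A constant service time $c$ gives the release map
\[
\phi_c(k)=\min\{n>k:\ T_n\ge T_k+c\}.
\]
For a finite set $S$, let $\ell_h(S)$ be the number of losses of the initially empty $h$-system that is offered only the customers of $S$. We abbreviate $\ell_h([u,v))$ to $\ell_h(u,v)$, and write $S_{<v}$ and $S_{\ge v}$ for the two parts of $S$ determined by $v$.

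An \emph{$h$-window} is a nonempty integer interval $W$ with $\max W<h(\min W)$. Its nonempty subintervals are $h$-windows too. An integer $v$ is a \emph{cut} of a family of windows if none of them contains both $v-1$ and $v$. Formula \eqref{eq:minmax} below is an elementary instance of Greene's min-max theorem for unions of chains \cite{Gre}.

\begin{lemma}
\label{lem:minmax}
We have
\begin{equation}
\label{eq:minmax}
\ell_h(S)=\max_\gamma\sum_{W\in\gamma}\bigl(|W\cap S|-p\bigr),
\end{equation}
where $\gamma$ ranges over the finite families of disjoint $h$-windows. For every $v$,
\begin{equation}
\label{eq:add}
0\le\ell_h(S)-\ell_h(S_{<v})-\ell_h(S_{\ge v})\le p .
\end{equation}
If $v$ is a cut of an optimal family, then the first inequality is an equality, and the two parts of the family are optimal for $S_{<v}$ and $S_{\ge v}$.
\end{lemma}

\begin{proof}
A window contains at most $p$ accepted customers, because the last of them finds all the others in service. This gives ``$\ge$'' in \eqref{eq:minmax}. Conversely, let $z$ be the last lost customer, and let $k$ be the first of the $p$ customers that it finds in service. Then $[k,z]$ is a window with exactly $p$ accepted customers. Continue with the last lost customer before $k$. The windows obtained are disjoint and cover all lost customers, so they attain the bound.

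Trimming optimal families for $S_{<v}$ and $S_{\ge v}$ to their respective sides gives the first inequality in \eqref{eq:add}. For the second, split an optimal family for $S$ at $v$. This costs at most $p$, and costs nothing if $v$ is a cut. The last assertion follows.
\end{proof}

Let $h$ be $\phi_c$, or the release map of the fast system. By \eqref{eq:add}, the process $\ell_h(u,v)$ is stationary and superadditive, and it is bounded by $v-u$. By Kingman's theorem \cite{Kin}, $\ell_h(0,n)/n$ converges a.s.\ to a constant $\beta_h$. By \eqref{eq:minmax}, this constant is nondecreasing in $h$. Using \eqref{eq:add} and \eqref{eq:lln}, we get a.s.
\begin{equation}
\label{eq:unif}
\max_{0\le u\le v\le n}|\ell_h(u,v)-\beta_h(v-u)|=o(n),\qquad
\max_{0\le k\le n}\bigl(h(k)-k\bigr)=o(n).
\end{equation}

Finally, monotonicity is restored when service times are handed out in the order of acceptance. This observation is due to Sonderman \cite{Son}.

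\begin{lemma}
\label{lem:compare}
Fix a configuration $X$ at time $0$, and let the $i$-th accepted customer use the release map $h_i$. Then the index $t_i$ of that customer is nondecreasing in $(h_1,h_2,\dots)$.
\end{lemma}

\begin{proof}
With $t_0=-1$, the index $t_i$ is the maximum of $t_{i-1}+1$ and the $i$-th smallest element of $X+\{h_1(t_1),\dots,h_{i-1}(t_{i-1})\}$. The claim follows by induction.
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Free inputs}

The variables $\nu_n$ share inter-arrival times, so they cannot in general be prescribed independently. The point of the next proof is that the maps of Lemma \ref{lem:sync} can still be realized.

\begin{proposition}
\label{prop:free}
For a free input, $\kappa_p=1$ if $d\le p$, and $\kappa_p\le\binom dp$ if $d>p$. Moreover, if $d>1$, then $\nu$ is a.s.\ a function of $\sigma$.
\end{proposition}

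\begin{proof}
Call a pattern $(n_0,\dots,n_{N-1})$ \emph{$\varepsilon$-admissible} if the event
\[
\{\nu_k=n_k\text{ and }\tau_k\ge\varepsilon\text{ for }0\le k<N\}
\]
has positive probability for the GI/GI input with the same marginal laws. This event depends on finitely many coordinates, all of nonnegative index. It is enough to find $\varepsilon>0$ with the following property.
\begin{itemize}
\item[$(*)$] For each $L$, some $\varepsilon$-admissible pattern of length $N\ge L$ maps the configurations contained in $[0,L]$ to a single configuration if $d\le p$, and to at most $\binom dp$ configurations if $d>p$.
\end{itemize}
Indeed, choose $z>0$ such that $\{\sup_{k<0}(T_k+\sigma_k)\le z\}$ has positive probability, and let $L=\lceil z/\varepsilon\rceil$. By freeness, this event and the pattern occur together with positive probability. Then $M_0\le L$, and Lemma \ref{lem:regimes}(i) gives the bound on $\kappa_p$.

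Put $q(c,a)=\max(1,\lceil c/a\rceil)$. Draw $a,b,c$ independently, the first two with the law of $\tau$ and the third with the law of $\sigma$. There are two cases.

\medskip
\noindent\emph{Case 1: $q(c,a)=q(c,b)$ a.s.} Then $q(c,a)=\varphi(c)$ a.s., for some function $\varphi$. Hence $q(\sigma_n,\tau_k)=\varphi(\sigma_n)$ a.s.\ for all $n$ and $k$, which implies $\nu_n=\varphi(\sigma_n)$. If $\pr{\tau\ge\varepsilon}>0$, every pattern with values in $D$ is therefore $\varepsilon$-admissible.

Take $m\in D$. If $m\le p$, the constant pattern $m$ of length $L+m$ proves $(*)$, because each customer from $L$ on finds at most $m-1$ busy servers and is accepted. If $m>p$, first apply Lemma \ref{lem:relax}(ii). Then use Lemma \ref{lem:relax}(iii) to realize the composition given by Lemma \ref{lem:sync} with $R=D$.

\medskip
\noindent\emph{Case 2: $q(c,a)\ne q(c,b)$ with positive probability.} By Fubini's theorem, almost every triple has the following property: any equality $ia+jb=c$, with integers $i,j\ge0$, involves only atoms. That is, $c$ is an atom of $\sigma$, $a$ is an atom of $\tau$ if $i>0$, and $b$ is one if $j>0$. Fix such a triple, lying in the supports, with $m:=q(c,b)<q(c,a)$. Then
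\[
a<b,\qquad (m-1)b<c\le mb,\qquad ma<c .
\]

Every pattern produced by service times equal to $c$ and inter-arrival times in $\{a,b\}$ is $(a/2)$-admissible. Indeed, the pattern is determined by finitely many comparisons between $c$ and sums $ia+jb$. Replace each of $a,b,c$ that is not an atom by a small neighborhood. The strict inequalities persist, and the equalities are unaffected.

Let $l\in[1,m]$ be the least integer with $la+(m-l)b<c$. Inter-arrival times all equal to $b$ give $\nu=m$, while $l$ copies of $a$ followed by copies of $b$ give $\nu=m+1$. So $d=1$, which proves the last assertion of the proposition.

If $m\le p$, the constant pattern $m$ proves $(*)$ as before. Let $m>p$. We show that a finite modification of the sequence $\tau_k\equiv b$ realizes any given map $e_{i,1}$, possibly followed by a rotation of $\Z_m$.

\smallskip
\emph{(2a) Suppose that $l\ge2$.} Take $n\equiv i$ modulo $m$. Put $\tau_k=a$ at $l$ indices of $[n,n+m)$, including the first and the last one. No other block of $m$ consecutive indices contains all $l$ of them. Hence $\nu_n=m+1$, and $\nu_k=m$ for $k\neq n$. By Lemma \ref{lem:relax}(iii), this realizes $e_{i,m+1}=e_{i,1}$.

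\smallskip
\emph{(2b) Suppose that $l=1$.} Then $\delta:=c-(m-1)b$ lies in $(a,b]$, and $r:=\lceil\delta/a\rceil\ge2$. Shift the indices so that $i\equiv1$. Put $\tau_0=a$, $\tau_1=b$, $\tau_2=\dots=\tau_r=a$, and $\tau_k=b$ elsewhere. Thus
\[
T_1=a,\qquad T_2=a+b,\qquad T_r=b+(r-1)a,\qquad T_{r+j}=jb+ra\quad(j\ge1).
\]
Since $(r-1)a<\delta\le ra$, we obtain the following table.
\[
\begin{array}{c|c|c}
\text{customer }k&\text{end of service }T_k+c&k+\nu_k\\ \hline
1-m&\delta&2\\
1-m+j\quad(1\le j<m)&jb+\delta&r+j\\
2&mb+a+\delta&r+m+1
\end{array}
\]
Moreover $\nu_k=m$ for $k\le-m$ and for $k\ge r+1$.

Start from $[A]_{1-m}$. Before time $r+1$, the particles use only the customers of the table, and no two of them meet. At time $r+1$ the configuration is $[B]_{r+1}$, where $B$ is $A\setminus\{1\}$ rotated by $r-1$, together with one more particle at $r+m+1$ if $1\in A$. As $r+m+1\equiv2+(r-1)$, Lemma \ref{lem:relax}(i) shows that we have realized $e_{1,1}$ followed by the rotation by $r-1$.

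\smallskip
Conjugation by a rotation permutes the maps $e_{i,1}$. So, by spacing these modifications far enough apart, we realize any composition of them up to a final rotation. Lemma \ref{lem:relax}(ii) and Lemma \ref{lem:sync} with $R=\{1\}$ now give $(*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gcd}]
Assertion (i) follows from Proposition \ref{prop:free} and Lemma \ref{lem:regimes}.

Let $d\ge p$, and let $J$ be a $p$-subset of $\Z_d$. Denote by $\cC_n^J$ the set of configurations in $\cC_n$ whose set of residues is $J$. It is nonempty, because $M_n\ge n-1+d$. In such a configuration no two particles share a site, so all moves are multiples of $d$. Hence $\Phi_{k,n}(\cC_k^J)\subset\cC_n^J$, and $\cR_n$ meets $\cC_n^J$ for every $n$ and $J$. By Proposition \ref{prop:free}, $\cR_n$ consists of exactly one element of each $\cC_n^J$. This gives the regimes $\cA_J$ and shows that there are no others.

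By uniqueness, $\cA_{J-1}\circ\theta=\cA_J-1$. The description of the solutions then follows from Lemma \ref{lem:regimes}(iii). Now let $d>p$, so that $J-1\ne J$ for every $J$. If $\mathbf J$ defines a solution, then $\mathbf J-1$ defines a different one. If $\theta^d$ is ergodic, then $\mathbf J=\mathbf J\circ\theta^d$ is constant, which contradicts $\mathbf J\circ\theta=\mathbf J-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:GI}]
By Theorem \ref{thm:gcd} and Lemma \ref{lem:regimes}, (a) implies (b) and (c). Clearly (c) implies (d). All positive powers of the shift are ergodic on the canonical space of the input, so (b) implies (a).

Let $d>p$, and let $\pi_J$ be the law of the profile of $\cA_J$ at time $0$. At time $n$ this profile has law $\pi_{J-n}$. Since $\nu_k$ is a function of $\sigma_k$, the profile at time $0$ is a function of $(\sigma_k,\tau_k)_{k<0}$. So one step of the Markov chain maps $\pi_J$ to $\pi_{J-1}$. Let $E_J$ be the set of profiles whose configuration at time $0$ has residues $J$ for almost every $(\tau_k)_{k\ge0}$. These sets are disjoint, and $\pi_J(E_J)=1$ by independence. Hence the $\pi_J$ are mutually singular.

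The empty system accepts customers $0,\dots,p-1$, and therefore joins $\cA_J$ with $J=\{0,\dots,p-1\}$. Its law at time $n$ is then asymptotic to $\pi_{J-n}$ in total variation, so it does not converge weakly. Thus (d) implies (a).

Still with $d>p$, let $\pi$ be an invariant law, and consider the corresponding two-sided stationary chain together with its input. The argument of Lemma \ref{lem:regimes}(iii) uses only stationarity, and shows that $(U_n)$ follows a regime $\cA_{\mathbf J}$. Since $U_{-nd}\in E_{\mathbf J}$ a.s., the set $\mathbf J$ is a function of $U_{-nd}$. It is thus independent of $(\sigma_k,\tau_k)_{k\ge-nd}$ for every $n$, hence of the whole input. Therefore
\[
\pi=\sum_J\pr{\mathbf J=J}\,\pi_J .
\]
Such a mixture is invariant exactly when its weights are invariant under rotation. This identifies the extreme invariant laws. There is a single orbit of $p$-subsets exactly when $p\in\{1,d-1\}$. When $d\le p$, uniqueness follows from (c).

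Finally, if $d\ge p$, the particles of a regime never meet. From any given site, a lone particle makes i.i.d.\ steps distributed as $\nu$. So each particle accepts a fraction $1/\esp\nu$ of the customers.
\end{proof}

\subsection{Arbitrary stationary ergodic arrivals}

In this subsection the service times are i.i.d.\ and independent of the arrivals. Conditioning on the arrivals and on $(\sigma_k)_{k<0}$ fixes $\cC_0$, and leaves the variables $k+\nu_k$, $k\ge0$, independent. Call a value of $k+\nu_k$ \emph{possible} if it has positive conditional probability. Any finite sequence of possible values then has positive conditional probability. Below, $f\le g$ are two release maps, each of which is some $\phi_c$ or the map of the fast system.

\begin{proposition}
\label{prop:unlocked}
Suppose that a.s., for every $k$, all integers of $[f(k),g(k)]$ are possible values of $k+\nu_k$. If $\beta_f<\beta_g$, then $\kappa_p=1$.
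\end{proposition}

\begin{proof}
Condition as above. We construct a release map between $f$ and $g$ that sends $\cC_0$ to a single configuration in finite time. The result then follows from Lemma \ref{lem:regimes}(i). The idea is to keep one family of bottlenecks of the $g$-system, and to serve as fast as possible elsewhere.

\emph{The map.} Let $n=5s$ with $s\ge M_0$ large, and let $\gamma$ be a family of windows in $[0,n)$ that is optimal for $\ell_g(0,n)$. Define
\[
h(k)=\begin{cases}\max\bigl(f(k),\,1+\max W\bigr)&\text{if }k\in W\in\gamma,\\ f(k)&\text{otherwise.}\end{cases}
\]
This map is nondecreasing, and $f\le h\le g$. If $h(k)>f(k)$, then $h(k)$ is a cut of $\gamma$. The members of $\gamma$ are $h$-windows, and all $h$-windows are $g$-windows. So $\gamma$ is also optimal for $\ell_h(0,n)$. By Lemma \ref{lem:minmax}, $\ell_h$ and $\ell_g$ agree between any two cuts of $\gamma$ in $[0,n]$. Consecutive cuts are $o(n)$ apart, so \eqref{eq:unif} gives
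\begin{equation}
\label{eq:lower}
\ell_h(u,v)\ge\beta_g(v-u)-o(n),\qquad\text{uniformly for }0\le u\le v\le n .
\end{equation}
Fix a cut $z$ of $\gamma$ in $[2s,3s]$.

\emph{The initial state.} Run the $h$-system from a configuration of $\cC_0$, and let $t\ge n$. Let $S$ consist of the customers accepted in $[0,M_0)$ together with all of $[M_0,t)$. The initial work is finished by time $M_0$, so an empty system that is offered $S$ accepts the same customers. We claim that, for $n$ large enough, independently of $t$ and of the initial configuration,
\begin{equation}
\label{eq:split}
\ell_h(S)=\ell_h(S_{<z})+\ell_h(z,t).
\end{equation}
Comparing \eqref{eq:split} for $t$ and $t+1$ shows that the fate of each customer $t\ge n$ does not depend on the initial configuration. All configurations then agree at time $h(n)$, as required.

\emph{Proof of \eqref{eq:split}.} Let $\gamma'$ be optimal for $\ell_h(S)$. We may assume that its windows have the form $[k,h(k))$ with $k\ge0$. Indeed, after removing the negative integers, go from left to right, extend each window to this form, and delete the newly covered points from the later windows. The union grows and the number of windows does not, so the family remains optimal.

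Suppose that $\gamma$ and $\gamma'$ have no common cut in $[s,2s]$. Let $u$ and $v$ be the first and last cuts of $\gamma'$ in this interval, so that $v-u=s-o(n)$. For each window $[k,h(k))$ of $\gamma'$ between them, $h(k)$ is a cut of $\gamma'$. It is therefore not a cut of $\gamma$, and so $h(k)=f(k)$. By Lemma \ref{lem:minmax},
\[
\ell_h(u,v)\le\ell_f(u,v)=\beta_f\,s+o(n).
\]
For large $n$ this contradicts \eqref{eq:lower}. All error terms here depend only on $f$ and $g$. Hence there is a common cut $v_1\in[s,2s]$, and likewise a common cut $v_2\in[3s,4s]$. Applying Lemma \ref{lem:minmax} first to $\gamma'$ and then to $\gamma$, we get
\begin{align*}
\ell_h(S)&=\ell_h(S_{<v_1})+\ell_h(v_1,v_2)+\ell_h(v_2,t)\\
&=\ell_h(S_{<v_1})+\ell_h(v_1,z)+\ell_h(z,v_2)+\ell_h(v_2,t)\\
&\le\ell_h(S_{<z})+\ell_h(z,t)\le\ell_h(S).
\end{align*}
This proves \eqref{eq:split}.
\end{proof}

\begin{proposition}
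\label{prop:locked}
Let $\sigma$ be bounded, and let $f$ and $g$ be the maps of the fast and slow systems. For a slow regime $\cG$ and $k\ge0$, let $\cG^k$ be the accepted set obtained by following $\cG$ before time $k$ and using $f$ for all customers from $k$ on. Put $N^k(n)=|\cG^k\cap[0,n)|$. If $\beta_f=\beta_g$, then a.s., for all $\cG$ and $k$, we have $N^k(n)=N^0(n)$ for all large $n$.
\end{proposition}

\begin{proof}
In $\cG^k$, the first $|\cG\cap[0,k)|$ customers accepted from time $0$ on use $g$, and the later ones use $f$. By Lemma \ref{lem:compare}, $N^k(n)$ is nonincreasing in $k$. Define
\[
\Delta_k(\cG)=\liminf_{t\to\infty}\frac1t\sum_{n=0}^{t-1}\bigl(N^k(n)-N^{k+1}(n)\bigr)\ge0 .
\]

We first bound $N^0-N^K$. Suppose that the customers in service at time $u$, and those of $[u,v)$, all use one release map $h$. Then at most $\ell_h(u,v)+p$ customers of $[u,v)$ are lost, as follows from \eqref{eq:add} applied to the set of all these customers. So, for $n\ge g(K)$, the number of losses of $\cG^K$ in $[0,n)$ is at most
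\[
\bigl(\ell_g(0,K)+p\bigr)+\bigl(g(K)-K\bigr)+\bigl(\ell_f(g(K),n)+p\bigr).
\]
On the other hand, $\cG^0$ has at most $p$ elements in each $f$-window of $[0,n)$. So it loses at least $\ell_f(0,n)\ge\ell_f(0,K)+\ell_f(g(K),n)$ customers there. By \eqref{eq:unif} and $\beta_f=\beta_g$,
\[
\sum_{k=0}^{K-1}\Delta_k(\cG)\le\ell_g(0,K)-\ell_f(0,K)+g(K)-K+2p=o(K).
\]
The sum of $\Delta_k(\cG)$ over the finitely many slow regimes is a nonnegative stationary sequence in $k$, and its averages tend to $0$. By Birkhoff's theorem it vanishes a.s.

Thus the set $E=\{n: N^k(n)\ne N^{k+1}(n)\}$ has lower density zero. For $L$ large enough, the integers $n$ with $f(n)\le n+L$ have positive density. Hence there is $n\ge g(k)$ such that $[n,f(n)]$ avoids $E$. The two systems accept the same customers in $[n,f(n))$, and all earlier customers have left by time $f(n)$. So they have the same configuration and the same count at time $f(n)$, and forever after. Induction on $k$ concludes the proof.
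\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For $j>k$, the set of $x$ with $\phi_x(k)=j$ is an interval with nonempty interior, with endpoints $T_{j-1}-T_k$ and $T_j-T_k$. It contains its right endpoint.

(i) Take $c<c'$ in the given open interval $I$ with $\beta(c)<\beta(c')$, and let $f=\phi_c$ and $g=\phi_{c'}$. For $f(k)\le j\le g(k)$, the interval above meets $[c,c']$. It therefore contains a nonempty open subinterval of $I$, so $j$ is a possible value. Proposition \ref{prop:unlocked} applies.

(ii) If the support is bounded, let $f$ and $g$ be the fast and slow maps. By our convention on ties, $f(k)$ and $g(k)$ are the least and the greatest possible values of $k+\nu_k$. The values in between are possible because the support is an interval. Proposition \ref{prop:unlocked} applies again.

Suppose now that the support is unbounded. We have $\beta(c)<1$ for every $c$, since each interval $[k,\phi_c(k)]$ contains an accepted customer, and a positive density of these intervals have bounded length. On the other hand $\beta(c)\ge1-p\,\esp\tau/c$, which tends to $1$. So (i) applies.

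(iii) Let $f$ and $g$ be the fast and slow maps. They are again the extreme possible values. Let $\kappa_*$ be the number of equivalence classes. By Proposition \ref{prop:locked}, the equivalence of slow regimes does not depend on the time $k\ge0$ at which one switches to $f$.

Condition on the arrivals and on the past service times. Use $g$ until all configurations of $\cC_0$ have joined slow regimes, which happens by Lemma \ref{lem:regimes}(ii). Then use $f$ until equivalent regimes have merged. This finite sequence has positive conditional probability and leaves at most $\kappa_*$ configurations. So $\kappa_p\le\kappa_*$.

Conversely, continue a slow regime $\cG$ with the true service times on $[0,n)$, and with $f$ afterwards. Say that $j$ customers are accepted in $[0,n)$. Each of them uses a map $\phi_{\sigma_k}$, which a.s.\ lies between $f$ and $g$. Choose $K$ with $|\cG\cap[0,K)|\ge j$. By Lemma \ref{lem:compare}, the counting function of this continuation lies between $N^K$ and $N^0$. By Proposition \ref{prop:locked}, it eventually accepts the same customers as $\cG^0$.

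It follows that two slow regimes that merge under the true service times are equivalent. Each slow regime joins one of the $\kappa_p$ true regimes by Lemma \ref{lem:regimes}(ii). Hence $\kappa_*\le\kappa_p$.
\end{proof}

\end{document}
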